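# Hölder Exponents of Metric Subregularity in Cournot Games with Piecewise Polynomial Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Maréchal proved that the generalized equation of a Cournot duopoly with affine price and convex piecewise $C^2$ costs is metrically subregular under strict complementarity. We study what remains of this result when the costs are piecewise polynomial and only the profits are assumed concave. For two firms with costs of degrees $d_1,d_2\ge2$, the best Hölder exponent valid for all such games is exactly $1/(d_1+d_2-3)$. The extremal games come from a Brouwer degree computation. For $n\ge3$ firms and degree $d\ge3$, we construct games in which no exponent above $1/((n-2)(d-1)(d-2)+2d-3)$ is valid. This is optimal for $d=3$, and the exponent $2/(n^2d^3)$ is always valid.

**Keywords** Hölder metric subregularity · Generalized equation · Cournot game

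**Mathematics Subject Classification** 90C31 · 49K40 · 91A10

## 1 Introduction

Metric subregularity and its Hölder version estimate the distance to the solutions of a generalized equation by the residual. They therefore control how far an equilibrium can move when the data are perturbed (see, e.g., [1,2]). In [3], Maréchal gives a coderivative condition for metric subregularity. He applies it to the Cournot duopoly with affine price and convex piecewise $C^2$ costs, under strict complementarity [3, Theorem 4.2], and he proposes Hölder subregularity as a next step.

The model does not need convex costs. Let $-\beta$ be the slope of the price, and suppose that $c_i(x)+\sigma\beta x^2/2$ is convex for each cost function $c_i$. The generalized equation of [3] describes the Nash equilibria as soon as $\sigma\le2$, whereas [3] treats $\sigma=0$. Positive values of $\sigma$ allow economies of scale.

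The range $\sigma<1$ corresponds to Hahn's stability condition [4] and gives a strongly monotone problem. Piecewise linear-quadratic costs are covered by Robinson's theorem [5]. For $\sigma>1$ and pieces of higher degree, the only estimates known to us come from error bounds for general polynomial systems (see, e.g., [6–8]). Their exponents are exponentially small in the number of variables. This is unavoidable for general systems, as the equations $x_1^D=0$, $x_1=x_2^D,\dots,x_{n-1}=x_n^D$ show.

Let $1/\Theta$ be the best Hölder exponent valid for all games with $n$ firms whose costs are piecewise polynomial of given degrees. We assume that the price is positive on the feasible set, and we do not assume strict complementarity. We obtain the following values of $\Theta$.

| | $0\le\sigma<1$ | $\sigma=1$ | $1<\sigma\le2$ |
|---|---|---|---|
| $n=2$, degrees $d_1,d_2\ge2$ | $1$ | $\max\{d_1,d_2\}-1$ | $d_1+d_2-3$ |
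| $n\ge3$, degree $3$ | $1$ | $2$ | $2n-1$ |
| $n\ge3$, degree $d\ge4$ | $1$ | $d-1$ | between $L(n,d)$ and $n^2d^3/2$ |

Here
$$L(n,d):=(n-2)(d-1)(d-2)+2d-3 .$$
For $n=3$, the lower bounds in the last column are proved only for $\sigma=2$. The last column is the main contribution. It shows that, for concave profits, $\Theta$ is linear in the degree for two firms, at least quadratic for three or more, and at most polynomial in the number of firms.

Several ideas are borrowed. Reducing a Cournot game to one scalar equation is classical [9]. Our Wronskian estimate follows the method that Kayal and Saha [10] use for sums of square roots. The upper bound for two firms rests on Lemma 2.1(1), which is the statement that Furter formulated as the rigidity conjecture ([11]; see [12, Conjecture 5.3]). It follows quickly from a theorem of Fatou, and we claim no priority for it. What we need in addition is its equality case, from which we deduce that the bound is attained by *real* polynomials in all degrees.

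Sect. 2 contains the results on polynomials. In Sect. 3, we prove error bounds for a reduced system and construct the examples. In Sect. 4, we transfer both to Cournot games.

## 2 Hölder Metric Subregularity and Orders of Vanishing

Throughout, $C$ denotes a positive constant which may change from line to line.

**Definition 2.1** Let $0<q\le1$. A set-valued mapping $T$ between Euclidean spaces is *$q$-subregular* at $(\bar z,0)\in Gr(T)$ if, for some $C$ and all $z$ near $\bar z$,
$$\operatorname{dist}(z,T^{-1}(0))\le C\operatorname{dist}(0,T(z))^q .$$

The case $q=1$ is metric subregularity. We will use the following theorem of Fatou, where $f^{\circ j}$ denotes the $j$th iterate of $f$.

**Theorem 2.1** [13, Sect. 10] *Let $f(X)=X+\gamma X^{\nu+1}+\cdots$ be a complex polynomial, with $\gamma\ne0$ and $\nu\ge1$. For each of the $\nu$ numbers $v$ with $|v|=1$ and $\gamma v^\nu<0$, let $B_v$ be the set of points $X$ whose orbit tends to $0$ without reaching it and satisfies $f^{\circ j}(X)/|f^{\circ j}(X)|\to v$. Then $B_v$ is open and has exactly one component $\Omega_v$ with $f(\Omega_v)\subset\Omega_v$. Every orbit in $B_v$ enters $\Omega_v$, and $\Omega_v$ contains a zero of $f'$.*

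Let $m,l\ge0$ be integers with $k:=m+l\ge1$. We consider the polynomials
$$a(X)=X+a_1X^2+\dots+a_mX^{m+1},\qquad b(X)=X+b_1X^2+\dots+b_lX^{l+1},$$
and we write
$$a(b(X))=X+\gamma_1X^2+\gamma_2X^3+\cdots .$$

**Lemma 2.1** *Suppose that $a$ and $b$ are not both equal to $X$.*

1. *The numbers $\gamma_1,\dots,\gamma_k$ are not all zero.*
2. *If $a,b$ are real, $m,l\ge1$ and $\gamma_1=\dots=\gamma_{k-1}=0$, then $a_mb_l\ne0$ and*
$$\operatorname{sgn}\gamma_k=\operatorname{sgn}a_m+\operatorname{sgn}b_l-1.\tag{1}$$

*Proof* The polynomial $f=a\circ b$ has degree at least two, so there is a first index $\nu$ with $\gamma_\nu\neq0$. Make a list with one entry for each zero $u$ of $a'$ and one for each zero $u$ of $b'$, counted with multiplicity. The *value* of an entry is $a(u)$ in the first case and $f(u)$ in the second. The list has at most $k$ entries.

We have $f'=(a'\circ b)\,b'$. By Theorem 2.1, for each $v$ there is either a zero of $b'$ in $\Omega_v$ or a zero of $a'$ in $b(\Omega_v)$. Choose such an entry $u_v$. Its value lies in $B_v$. The sets $B_v$ are disjoint, so $\nu\le k$. This proves 1.

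Under the assumptions of 2, we have $\nu=k$. Hence the $u_v$ form the whole list, and each $B_v$ contains the value of exactly one entry. In particular $a_mb_l\neq0$, and the zeros of $a'$ and of $b'$ are simple.

If $u_v$ is real, then the orbit of its value is real, so $v=\pm1$. Conversely, if $v=\pm1$, then $B_v$ is invariant under conjugation, so $u_v$ is real by uniqueness.

We claim that, for $v=\pm1$, the number $u_v$ has the sign of $v$. Put $(U,g)=(\Omega_v,a\circ b)$ if the entry comes from $b'$, and $(U,g)=(b(\Omega_v),b\circ a)$ otherwise. The set $U$ is open, connected and invariant under conjugation, and it contains $u_v$. Small real numbers with the sign of $v$ converge monotonically to $0$ under $f$, so $U$ also contains real numbers with the sign of $v$. The set $\Omega_v$ is bounded, because large points escape to infinity. Since $(b\circ a)^{\circ j}\circ b=b\circ f^{\circ j}$, the iterates of $g$ are uniformly bounded on $U$ in both cases.

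Suppose that the claim fails. Then either $0\in U$, or $U\setminus\{0\}$ contains a path from a positive to a negative number. Such a path and its mirror image form a closed curve in $U$ with odd winding number about $0$. By the maximum principle, the iterates of $g$ are then uniformly bounded near $0$. But $g(X)=X+\gamma' X^h+\cdots$ with $\gamma'\ne0$ and $h\ge2$, so $g^{\circ j}(X)=X+j\gamma' X^h+\cdots$. This contradicts Cauchy's estimates and proves the claim.

The direction $v=1$ occurs exactly when $\gamma_k<0$. Thus $a'$ and $b'$ have together one positive zero if $\gamma_k<0$, and none if $\gamma_k>0$. Since $a'(0)=b'(0)=1$, we get $a_mb_l<0$ in the first case and $a_m,b_l>0$ in the second. This is (1). □

Over $\mathbb C$, a dimension count gives a nontrivial solution of $\gamma_1=\dots=\gamma_{k-1}=0$. A game requires a real solution, which we obtain from (1).

**Theorem 2.2** *For all $m,l\ge0$ with $k=m+l\ge1$, there are real polynomials $a,b$ as above such that*
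$$a(b(X))=X+\gamma_kX^{k+1}+\cdots,\qquad\gamma_k\ne0 .$$

*Proof* Consider the map
$$P_{m,l}:\mathbb R^k\to\mathbb R^k,\qquad(a_1,\dots,a_m,b_1,\dots,b_l)\mapsto(\gamma_1,\dots,\gamma_k).$$
By Lemma 2.1, it vanishes only at the origin. Let $\delta(m,l)$ be its Brouwer degree at $0$ on the closed unit ball $\mathbb B$. If $ml=0$, then $P_{m,l}$ is the identity, so $\delta(m,l)=1$ and the theorem holds.

Let $m,l\ge1$. Put $G=(\gamma_1,\dots,\gamma_{k-1})$ and $E=G^{-1}(0)\cap\partial\mathbb B$. We must prove that $E\neq\emptyset$.

By Sard's theorem, we can take an arbitrarily small regular value $\eta$ of both $G$ and $G|_{\partial\mathbb B}$. Then $\Lambda=G^{-1}(\eta)\cap\mathbb B$ is a compact one-dimensional manifold, possibly empty, with boundary $\Lambda\cap\partial\mathbb B$. By Lemma 2.1 and compactness, for small $\eta$ the functions $\gamma_k,a_m,b_l$ do not vanish on $\partial\Lambda$ and satisfy (1) there.

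Orient $\Lambda$ by the tangent field $\tau$ defined by $\det D(G,h)=\langle\nabla h,\tau\rangle$ for all smooth $h$. Put $\varepsilon(p)=1$ at the terminal points of $\Lambda$ and $\varepsilon(p)=-1$ at its initial points. For $h\in\{\gamma_k,a_m,b_l\}$, the map $(G,h)$ has no zero on $\partial\mathbb B$, and
$$2\deg(G,h)=\sum_{p\in\partial\Lambda}\varepsilon(p)\operatorname{sgn}h(p)\tag{2}$$
(compare [14]). Indeed, let $\eta'$ be a small regular value of $h|_\Lambda$. The degree, computed at $(\eta,\eta')$, is the number of upward crossings of the level $\eta'$ along $\Lambda$ minus the number of downward crossings.

Since $\sum_p\varepsilon(p)=0$, formulas (1) and (2) give
$$\deg(G,\gamma_k)=\deg(G,b_l)+\deg(G,a_m).$$
Scaling the variable $b_l$ to zero inside $G$ deforms $(G,b_l)$ into $P_{m,l-1}\times\mathrm{id}$, with no zero on $\partial\mathbb B$. Hence $\deg(G,b_l)=\delta(m,l-1)$. The same argument applies to $a_m$, after moving this variable past $b_1,\dots,b_l$. Therefore
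$$\delta(m,l)=\delta(m,l-1)+(-1)^l\delta(m-1,l).$$
By induction on $m+l$, checking the four parities, we obtain
$$\delta(m,l)=\begin{cases}0,&\text{if $m$ and $l$ are odd},\\[2pt] \dbinom{\lfloor m/2\rfloor+\lfloor l/2\rfloor}{\lfloor m/2\rfloor},&\text{otherwise.}\end{cases}$$

If $E$ were empty, then $\partial\Lambda$ would be empty for small $\eta$, and (2) would give $\delta(m,l)=\delta(m,l-1)=0$. This is impossible, since one of $l$ and $l-1$ is even. □

*Example 2.1* For $m=l$, one can take $a=X+X^{m+1}$ and $b=X-X^{m+1}$. In general there is no rational solution. For $(m,l)=(2,3)$, the coefficient of $X^5$ in the inverse series of $a$ must vanish. This reads $14a_1^4-21a_1^2a_2+3a_2^2=0$, so $a_2/a_1^2=(21\pm\sqrt{273})/6$.

The next lemma replaces Lemma 2.1(1) when there are more than two firms.

**Lemma 2.2** *Let $\psi_1,\dots,\psi_n$ be nonconstant polynomials and $N=\sum_i(\deg\psi_i-1)$. Let $\xi_i$ be an analytic branch of $\psi_i^{-1}$ on $]0,\delta[$ with $\xi_i(0^+)=0$, and let $w_i\in\mathbb R$. If*
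$$H(t)=t+\sum_iw_i\xi_i(t)$$
*is not identically zero, then the leading exponent $\kappa$ of its Puiseux series at $0$ satisfies $\kappa\le(N+1)(N+2)/2$.*

*Proof* Let $S$ consist of $0$ and the critical values of the $\psi_i$. Take a small disc centered in $]0,\delta[$ and disjoint from $S$. On this disc, let $V$ be the complex vector space spanned by $1$ and the derivatives of all branches of all the $\psi_i^{-1}$. For each $i$, the sum of the branches is an affine function of $t$. Hence $r:=\dim V\le N+1$. Moreover, $0\neq H'\in V$.

Let $W\not\equiv0$ be the Wronskian of a basis of $V$. A change of basis multiplies $W$ by a constant. Continuation along loops in $\mathbb C\setminus S$ permutes the branches, so it acts on $V$ through a finite group. A power of $W$ is therefore a rational function. Thus the orders $\operatorname{ord}_vW$ are well defined, they are nonnegative for $v\notin S$, and their sum is the growth exponent of $W$ at infinity.

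At infinity, each element of $V$ is a bounded Puiseux series, so its $j$th derivative is $O(|t|^{-j})$. It follows that
$$\sum_{v\in S}\operatorname{ord}_vW\le-\frac{r(r-1)}2.\tag{3}$$

For $v\in S$, put
$$N_v=\sum_i\sum_{u\in\psi_i^{-1}(v)}(\operatorname{mult}_u\psi_i-1),$$
so that $\sum_vN_v=N$. Continue $V$ to a slit neighborhood of $v$, along the real axis if $v=0$. For each $i$ and $u$, the sum of the branches of $\psi_i^{-1}$ that tend to $u$ is holomorphic at $v$. Hence $V$ has a basis in which at most $N_v$ elements are not holomorphic at $v$. Every element of $V$ has order greater than $-1$ at $v$, so its derivatives up to the $(r-1)$th have order at least $-r$. This gives
$$\operatorname{ord}_vW\ge-rN_v .$$

At $v=0$, exchange one element of this basis for $H'$. The entries in the corresponding column of the Wronskian have order at least $\kappa-r$. Hence
$$\operatorname{ord}_0W\ge\kappa-r-rN_0 .$$
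With (3), we obtain $\kappa\le r(N+1)-r(r-1)/2$. The right-hand side increases with $r$ for $r\le N+1$, which gives the result. □

## 3 Error Bounds and Extremal Examples for Aggregative Systems

Fix integers $n\ge2$ and $d_1,\dots,d_n\ge2$, and put $d=\max_id_i$. An *aggregative system* is a map $R:\mathbb R_+^n\to\mathbb R^n$ of the form
$$R_i(s)=\psi_i(s_i)+\sum_jw_js_j,$$
where:

- $w_i\in\{-1,0,1\}$;
- $\psi_i$ is a real polynomial of degree at most $d_i-1$, with $\psi_i(0)=0$;
- $\psi_i(X)=\pm X$ whenever $w_i=0$.

Put $Z=\{s\in\mathbb R^n_+:R(s)=0\}$. We say that $R$ *has index* $\theta\ge1$ if
$$\operatorname{dist}(s,Z)\le C\|R(s)\|^{1/\theta}\quad\text{for all $s\in\mathbb R^n_+$ near $0$.}$$
It then has every larger index. We recall Hoffman's bound [15]: for any matrix $A$, the distance from $s\in\mathbb R^n_+$ to $\mathbb R^n_+\cap\ker A$ is at most $C\|As\|$. In particular, linear systems have index $1$.

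Let $e\le d-1$ be the largest multiplicity at $0$ of the nonzero $\psi_i$, with $e=1$ if all of them are zero. We call $R$ *one-signed* if the $\psi_i$ are all positive, or all negative, on some interval $]0,\delta[$. Replacing $(\psi,w)$ by $(-\psi,-w)$ only changes the sign of $R$, so in this case we always take them positive. Each $\psi_i$ then has an increasing inverse $\xi_i$ to the right of $0$, and we set
$$H(t)=t+\sum_iw_i\xi_i(t).$$

**Lemma 3.1** *If $R$ is one-signed and $H\not\equiv0$ has leading exponent $\kappa$, then $R$ has index $e\kappa+e-1$. Otherwise, $R$ has index $e$.*

*Proof* In the first situation $\kappa\ge1/e$, so $e\kappa+e-1\ge e$. Let $s\in\mathbb R^n_+$ be small, $\varepsilon=\|R(s)\|$ and $t=-\sum_jw_js_j$. Then $|\psi_i(s_i)-t|\le\varepsilon$ for all $i$.

*Case 1:* $|t|\le2\varepsilon$. We have $s_i\le C\varepsilon^{1/e}$ whenever $\psi_i\not\equiv0$. The cone
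$$\Big\{s'\in\mathbb R^n_+:\ \sum_jw_js'_j=0,\ \ s_i'=0\text{ whenever }\psi_i\not\equiv0\Big\}$$
is contained in $Z$. Hoffman's bound gives $\operatorname{dist}(s,Z)\le C\varepsilon^{1/e}$.

*Case 2:* $|t|>2\varepsilon$. All the $\psi_i(s_i)$ lie between $t/2$ and $3t/2$. Hence $R$ is one-signed, and $t>0$ with our convention. Since $\xi_i(t)\le Ct^{1/e}$ and $\xi_i'(t)\le Ct^{1/e-1}$ for small $t>0$, the mean value theorem gives
$$\|s\|\le Ct^{1/e},\qquad|s_i-\xi_i(t)|\le C\varepsilon\,t^{1/e-1}.\tag{4}$$

If $H\equiv0$, then $(\xi_i(t))_i\in Z$. By (4) and $t>\varepsilon$, we get $\operatorname{dist}(s,Z)\le C\varepsilon^{1/e}$.

If $H\not\equiv0$, we write $H(t)=\sum_iw_i(\xi_i(t)-s_i)$. Then (4) gives $t^{\kappa+1-1/e}\le C\varepsilon$, and so $\|s\|^{e\kappa+e-1}\le C\varepsilon$. Since $0\in Z$, the result follows. □

**Theorem 3.1** *Let $R$ be an aggregative system.*

1. *If $w_i\psi_i(X)\ge0$ for all $i$ and all small $X\geq0$, then $R$ has index $e$.*
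2. *If $n=2$, then $R$ has index $d_1+d_2-3$.*
3. *If $d=3$, then $R$ has index $2n-1$.*
4. *In all cases, $R$ has index $n^2d^3/2$.*

*Proof* For 1, 3 and 4, the stated index is at least $e$. By Lemma 3.1, we may therefore suppose in these parts that $R$ is one-signed and $H\not\equiv0$.

1\. Here all $w_i\ge0$. If $e\geq2$, a polynomial $\psi_i$ of multiplicity $e$ has $w_i=1$. If $e=1$, we use $H(t)\ge t$. In both cases $\kappa=1/e$, and Lemma 3.1 gives the index $e$.

2\. Put $\varepsilon=\|R(s)\|$. Suppose first that one of the $w_i$ vanishes, say $w_2=0$. Then $R_1$ is a polynomial in $s_1$ alone, and $s_2\le s_1+\varepsilon$. If $R_1\equiv0$, the system is linear. Otherwise $s_1^{d_1-1}\le C\varepsilon$, and $d_1-1\le d_1+d_2-3$.

Suppose now that $w_1w_2\neq0$. Define
$$P_1(X)=-w_2(\psi_1(X)+w_1X),\qquad P_2(X)=-w_1(\psi_2(X)+w_2X).$$
Then $|s_2-P_1(s_1)|\le\varepsilon$ and $|s_1-P_2(s_2)|\le\varepsilon$. Hence
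$$s_2\le Cs_1+\varepsilon,\qquad|P_2(P_1(s_1))-s_1|\le C\varepsilon .$$
If both $P_i$ are linear, so is $R$. Otherwise, it suffices to show that $P_2(P_1(X))-X$ has multiplicity at most $d_1+d_2-3$ at $0$. This is clear if $P_1'(0)P_2'(0)\ne1$. In the remaining case, apply Lemma 2.1(1) to $b=P_1/P_1'(0)$ and $a(X)=P_2(P_1'(0)X)$.

3\. Write $\psi_i(X)=p_iX+q_iX^2$. The function $\xi_i$ is a multiple of $\sqrt t$ if $p_i=0$, of $t$ if $q_i=0$, and of $\sqrt{1+4q_it/p_i^2}-1$ otherwise. Collecting terms, we have
$$H(t)=A\sqrt t+A_0t+\sum_{j=1}^hA_j\big(\sqrt{1+u_jt}-1\big),$$
where the $u_j$ are distinct and nonzero, and $A_1,\dots,A_h\neq0$.

If $A\ne0$, then $e=2$ and $\kappa=1/2$, which gives the index $2$.

Let $A=0$. We claim that $\kappa\le h+1$. This is clear for $h=0$. For $h\ge1$ and $\nu\geq2$, the coefficient of $t^\nu$ is $\binom{1/2}{\nu}\sum_jA_ju_j^\nu$. By the Vandermonde determinant, it cannot vanish for all $\nu=2,\dots,h+1$.

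If $e=1$, we obtain the index $n+1\le2n-1$. If $e=2$, then $A=0$ forces at least two of the $p_i$ to vanish, because $p_i=0$ implies $w_i\neq0$. Hence $h\le n-2$ and $2\kappa+1\le2n-1$.

4\. We apply Lemma 2.2 with $N\le n(d-2)\le nd-4$. It gives $\kappa+1\le n^2d^2/2$, so $e\kappa+e-1\le n^2d^3/2$. □

We turn to the lower bounds.

**Definition 3.1** Functions $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ form a *$(\sigma,\theta)$-example* if the following conditions hold.

1. Each $\psi_i$ is $C^1$, is a polynomial of degree at most $d_i-1$ on each side of $0$, and satisfies $\psi_i(0)=0$ and $\psi_i'\ge1-\sigma$ near $0$.
2. The origin is an isolated zero of the map $\tilde R:\mathbb R^n\to\mathbb R^n$ given by $\tilde R_i(y)=\psi_i(y_i)+\sum_jy_j$.
3. There are points $y(s)\to0$, as $s\downarrow0$, with $\|y(s)\|\ge s$ and $\|\tilde R(y(s))\|=O(s^\theta)$.

**Theorem 3.2** *A $(\sigma,\theta)$-example exists in each of the following cases:*

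1. *$d\ge3$, $\sigma\ge1$ and $\theta=d-1$;*
2. *$n=2$, $d\ge3$, $\sigma>1$ and $\theta=d_1+d_2-3$;*
3. *$n\ge3$, $d_1=\dots=d_n=d\ge3$ and $\theta=L(n,d)$, provided that $\sigma=2$ if $n=3$, and $\sigma>1$ if $n\ge4$.*

*Proof* Put $\omega(X)=X|X|^{d-2}$.

1\. We may suppose that $d_1=d$. Take $\psi_1=\omega$, $\psi_2=0$ and $\psi_i(X)=X$ for $i\ge3$. At a zero of $\tilde R$, the second equation gives $\sum_jy_j=0$, and then $y=0$. At $y(s)=(s,-s,0,\dots,0)$, the residual is $s^{d-1}$.

2\. Let $a,b$ be given by Theorem 2.2 with $m=d_2-2$ and $l=d_1-2$. Take
$$\psi_1(X)=b(X)-X,\qquad\psi_2(X)=-a(-X)-X .$$
Then $\psi_i'(0)=0>1-\sigma$, and
$$\tilde R(y)=\big(y_2+b(y_1),\ y_1-a(-y_2)\big).$$
The first component vanishes exactly on the curve $y(s)=(s,-b(s))$, $s\in\mathbb R$. On this curve, the second component is $s-a(b(s))$, which has multiplicity exactly $d_1+d_2-3$ at $0$.

3\. The last $n-2$ functions will produce a cancellation of high order in $t=-\sum_jy_j$. The first two will make $y$ as large as $|t|^{1/(d-1)}$ without contributing to the sum.

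Choose distinct positive numbers $u_3,\dots,u_n$ and put
$$\rho_i=-\prod_{j\ge3,\ j\ne i}\frac{u_j}{u_j-u_i}.$$
By Lagrange interpolation, $\sum_i\rho_iP(u_i)=-P(0)$ for every polynomial $P$ of degree at most $n-3$. Applying this to the monomials and to $X^{n-2}-\prod_j(X-u_j)$, we obtain
$$\sum_i\rho_i=-1,\qquad\sum_i\rho_iu_i^\nu=0\quad(1\le\nu\le n-3),\qquad\sum_i\rho_iu_i^{n-2}\ne0.\tag{5}$$
We define
$$\psi_1=\omega,\qquad\psi_2=-\omega,\qquad\psi_i(X)=X/\rho_i-u_i\,\omega(X/\rho_i)\quad(i\ge3).$$

We first check the bound on the derivatives. We have $\psi_1'(0)=\psi_2'(0)=0$. If $n=3$, then $\rho_3=-1$ and $\psi_3'=-1+u_3\omega'\ge-1$. If $n\ge4$, take all the $u_i$ close to $1$. Then all the $|\rho_i|$ are large, so $|\psi_i'(0)|<\sigma-1$.

Let $B(z)=\sum_\nu B_\nu z^\nu$ be the analytic solution of $B=1+zB^{d-1}$ near $0$. This equation gives $B_0=1$ and, by induction, $B_\nu>0$ for all $\nu$. It also shows that, for $i\ge3$, the inverse of $\psi_i$ near $0$ is
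$$\xi_i(t)=\rho_i\,t\,B(u_i|t|^{d-2}).$$
By (5), there is a constant $c\ne0$ such that
$$K(t):=t+\sum_{i\ge3}\xi_i(t)=(c+o(1))\,t\,|t|^{(n-2)(d-2)}.\tag{6}$$

Let $y$ be a small zero of $\tilde R$, and $t=-\sum_jy_j$. Then $\omega(y_1)=t=-\omega(y_2)$, so $y_1+y_2=0$. Also $y_i=\xi_i(t)$ for $i\ge3$. Hence $K(t)=0$. By (6), $t=0$, and so $y=0$.

Finally, for small $s>0$, put $t=s^{d-1}$ and
$$y(s)=\big(s,\ -s-K(t),\ \xi_3(t),\dots,\xi_n(t)\big).$$
The coordinates have sum $-t$, so $\tilde R_i(y(s))=0$ for $i\ne2$. By (6),
$$\tilde R_2(y(s))=(s+K(t))^{d-1}-s^{d-1}=O\big(s^{d-2}|K(t)|\big)=O\big(s^{L(n,d)}\big).$$
□

## 4 Application to Cournot Games

We consider $n\ge2$ firms and the price $p(Q)=\max\{\alpha-\beta Q,0\}$. Firm $i$ solves
$$\min_{x_i}\ c_i(x_i)-x_i\,p(x_1+\dots+x_n)\quad\text{s.t.}\quad0\le x_i\le M_i .$$
Given $\sigma\in[0,2]$ and integers $d_i\ge2$, our assumptions are the following.

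$(A_1)$ We have $\beta>0$, $M_i>0$ and $\alpha>\beta\sum_iM_i$, so the price is affine on the feasible set.

$(A_2)$ The function $c_i:\mathbb R\to\mathbb R$ is continuous. There is a finite set $D(i)\subset\,]0,M_i[$ such that $c_i$ is a polynomial of degree at most $d_i$ on each component of $\mathbb R\setminus D(i)$.

$(A_3)$ The function $x\mapsto c_i(x)+\sigma\beta x^2/2$ is convex on $[0,M_i]$.

The subdifferential $\partial c_i(x)$ is the interval between the one-sided derivatives. Since $\sigma\le2$, each firm solves a convex problem. With $z_i=(x_i,\lambda_i,\mu_i)$, the equilibria and their multipliers are therefore the solutions of $0\in\Phi(z):=\prod_i\Phi_i(z)$, where
$$\Phi_i(z)=\begin{pmatrix}\partial c_i(x_i)+\beta x_i+\beta\sum_jx_j-\alpha-\lambda_i+\mu_i\\ \min\{x_i,\lambda_i\}\\ \min\{M_i-x_i,\mu_i\}\end{pmatrix}.$$
For $n=2$, this is the KKT formulation studied in [3, Sect. 4].

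We define $\Theta$ as the infimum of the numbers $\theta\ge1$ such that, for every game satisfying $(A_1)$–$(A_3)$, the mapping $\Phi$ is $(1/\theta)$-subregular at every point $(\bar z,0)$ of its graph. It depends only on $n$, $\sigma$ and the $d_i$.

Dividing the objectives and the multipliers by $\beta$ changes distances and residuals by bounded factors. We can thus take $\beta=1$ in the proofs.

**Lemma 4.1** *Suppose that every aggregative system satisfying*
$$w_i\psi_i(X)\ge(1-\sigma)w_i^2X\quad\text{for all $i$ and all small $X\ge0$}\tag{7}$$
*has index $\theta$. Then, under $(A_1)$–$(A_3)$, $\Phi$ is $(1/\theta)$-subregular at every $(\bar z,0)\in Gr(\Phi)$.*

*Proof* Put $\bar t=\alpha-\sum_j\bar x_j$ and
$$\Gamma_i=\big\{(x,\lambda,\mu,t)\in\mathbb R^4:\ t\in\partial c_i(x)+x-\lambda+\mu,\ \ \min\{x,\lambda\}=\min\{M_i-x,\mu\}=0\big\}.$$
We have $0\in\Phi(z)$ if and only if $(z_i,\alpha-\sum_jx_j)\in\Gamma_i$ for all $i$.

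The set $\Gamma_i$ is a curve. It consists of two half-lines over $x=0$ and $x=M_i$, polynomial graphs over the pieces of $c_i$, and segments over the jumps of $c_i'$. Near $(\bar z_i,\bar t)$, it is the union of two arcs of the form
$$s_i\mapsto(\bar z_i+s_iv_i,\ \bar t+\psi_i(s_i)),\qquad0\le s_i\le\delta,$$
with $v_i\in\mathbb R^3$ and $\psi_i(0)=0$. Let $w_i$ be the first coordinate of $v_i$.

- On a half-line or a segment, we take $w_i=0$ and $\psi_i(X)=\pm X$.
- On a graph, we take $w_i=\pm1$. Then $\psi_i$ is a polynomial of degree at most $d_i-1$, and (7) follows from $(A_3)$.

Each of the $2^n$ choices of arcs thus gives an aggregative system of index $\theta$.

Let $z$ be near $\bar z$ and $\varepsilon=\operatorname{dist}(0,\Phi(z))$. We may suppose that $\varepsilon$ is small, since the required inequality is otherwise trivial. We modify $z$ as follows. If $\bar x_i>0$, then $|\lambda_i|\le\varepsilon$, and we replace $\lambda_i$ by $0$. If $\bar x_i=0$, we subtract $\min\{x_i,\lambda_i\}$ from both $x_i$ and $\lambda_i$. We treat the pair $(M_i-x_i,\mu_i)$ in the same way.

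The resulting point $z'$ satisfies the complementarity equations, and $\|z'-z\|\le C\varepsilon$. The variable $x_i$ has moved only near $0$ or $M_i$, where $c_i$ is a polynomial. Hence there are numbers $t_i$ with
$$(z_i',t_i)\in\Gamma_i,\qquad\Big|t_i-\alpha+\sum_jx_j'\Big|\le C\varepsilon .$$

The point $(z_i',t_i)$ is near $(\bar z_i,\bar t)$, so it lies on one of the two arcs, with a small parameter $s_i$. For the corresponding system, $R_i(s)=t_i-\alpha+\sum_jx'_j$. A point $\hat s\in Z$ nearest to $s$ therefore satisfies
$$\|\hat s-s\|\le C\varepsilon^{1/\theta},\qquad\|\hat s\|\le2\|s\|\le\delta .$$
Then $(\bar z_i+\hat s_iv_i)_i$ belongs to $\Phi^{-1}(0)$ and lies within $C\varepsilon^{1/\theta}$ of $z$. □

**Lemma 4.2** *Suppose that a $(\sigma,\theta)$-example exists. Then some game satisfying $(A_1)$–$(A_3)$, with $C^2$ costs increasing on $[0,M_i]$, has an isolated interior equilibrium at which $\Phi$ is not $q$-subregular for any $q>1/\theta$.*

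*Proof* Take $\delta>0$ such that $\psi_i'\ge1-\sigma$ on $[-\delta,\delta]$ for all $i$. Put $\beta=1$, $M_i=2\delta$, $\bar x_i=\delta$ and
$$c_i(x)=\int_0^x\big(\alpha-n\delta-u+\psi_i(u-\delta)\big)\,du .$$
Then $(A_2)$ holds, and $c_i''\ge-\sigma$ on $[0,M_i]$, which is $(A_3)$. For large $\alpha$, $(A_1)$ holds and the costs are increasing on $[0,M_i]$.

For $x=\bar x+y$, with $y$ small and zero multipliers, we have $\Phi_i(z)=\{(\tilde R_i(y),0,0)\}$. Every solution with $x$ near $\bar x$ has zero multipliers. Hence $\bar x$ gives an isolated solution. The points corresponding to $y(s)$ are at distance at least $s$ from $\Phi^{-1}(0)$ for small $s$, and their residual is $O(s^\theta)$. □

We can now state the main results.

**Theorem 4.1** *Let $n=2$ and $d_1,d_2\ge2$. For the games satisfying $(A_1)$–$(A_3)$, we have*
$$\Theta=\begin{cases}1,&\text{if }0\le\sigma<1,\\ \max\{d_1,d_2\}-1,&\text{if }\sigma=1,\\ d_1+d_2-3,&\text{if }1<\sigma\le2,\end{cases}$$
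*and $\Phi$ is $(1/\Theta)$-subregular at every solution.*

*Proof* If $\sigma\le1$, a system satisfying (7) has index $e\le d-1$ by Theorem 3.1(1). If $\sigma<1$, then (7) forces $e=1$. For all $\sigma$, Theorem 3.1(2) gives the index $d_1+d_2-3$. Lemma 4.1 now gives subregularity with the stated exponents.

If $d_1=d_2=2$, all three values equal $1$. Otherwise, the lower bounds for $\sigma\ge1$ follow from Theorem 3.2(1), (2) and Lemma 4.2. □

**Theorem 4.2** *Let $n\ge3$ and $d_1=\dots=d_n=d\ge3$. For the games satisfying $(A_1)$–$(A_3)$, the following statements hold.*

1. *We have $\Theta=1$ if $\sigma<1$, and $\Theta=d-1$ if $\sigma=1$.*
2. *For every $\sigma\in[0,2]$, $\Phi$ is $2/(n^2d^3)$-subregular at every solution. If $d=3$, it is $1/(2n-1)$-subregular at every solution.*
3. *Suppose that $\sigma=2$, or that $n\ge4$ and $1<\sigma\le2$. Then*
$$\Theta\ge(n-2)(d-1)(d-2)+2d-3 .$$
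*In particular, $\Theta=2n-1$ if $d=3$.*

*Proof* Part 1 is proved as in Theorem 4.1. Part 2 follows from Theorem 3.1(3), (4) and Lemma 4.1. Part 3 follows from Theorem 3.2(3) and Lemma 4.2, together with part 2 and $L(n,3)=2n-1$. □

*Remark 4.1* In each example, only one component of $\tilde R(y(s))$ is nonzero. Thus $\bar x+y(s)$ is an exact equilibrium after adding a constant of size $O(s^\theta)$ to the marginal cost of a single firm.

*Remark 4.2* For $\sigma\ge1$, smoothness cannot replace $(A_2)$. In the proof of Theorem 3.2(1), replace $\omega$ by $\operatorname{sgn}(X)\exp(-1/X^2)$. The construction of Lemma 4.2 then gives $C^\infty$ costs for which $\Phi$ is not $q$-subregular at that equilibrium for any $q>0$.

## 5 Conclusions

For affine price and piecewise polynomial costs, we have determined how far the convexity assumption in the duopoly theorem of [3] can be relaxed. Metric subregularity persists for $\sigma<1$. It can fail from $\sigma=1$ on, as soon as one cost has degree at least three, and Theorem 4.1 gives the exact Hölder exponent that replaces it.

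For more firms with concave profits, we have found the exact exponent for cubic costs. For $n\ge3$ and $d\ge4$, we have only located $\Theta$ between the orders $nd^2$ and $n^2d^3$. A bound linear in $N$ in Lemma 2.2 would show that the lower order is the right one. The case $n=3$ with $1<\sigma<2$ also remains undetermined.
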